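# Optimal stopping rules for the Glauber dynamics for graph colourings: twice the mixing time for fixed $k\ge 200\Delta$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stopping rule halts a Markov chain at a random time, chosen so that the final state has exactly the stationary distribution. We ask how long the best such rule takes for the Glauber dynamics on $k$-colourings, and answer the question for fixed $\Delta$ and fixed $k\ge200\Delta$. On every $n$-vertex graph of maximum degree at most $\Delta$, its expected length from the worst initial state is twice the mixing time, up to an error of $O(n\log\log n)$. If the graph is also vertex-transitive, the expected length is $\tau_{\rm rel}\log n+O(n)$, where $\tau_{\rm rel}$ is the relaxation time. The factor two was known for the graph with no edges, where the optimal rule is coupon collecting. The proof extends path coupling to differences of all orders, and so controls the logarithms of individual transition probabilities.

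## 1 Introduction

In this paper we determine how many steps the Glauber dynamics needs to produce an *exactly* uniform colouring, when the number of colours is fixed and large compared with the degree. The chain acts on the proper $k$-colourings of a graph $G$ with $n$ vertices and maximum degree at most $\Delta$. Each step proposes a random colour at a random vertex, and accepts it if no neighbour has that colour. The *mixing time* $\tau(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of uniform. An observer who watches the chain, and may toss coins, can instead halt it at a random time at which the colouring is exactly uniform. Write $\tau_2$ for the least expected length of such a *stopping rule*, from the worst initial colouring. Aldous [1] showed that $\tau_2$ and the mixing time have the same order for reversible chains (up to periodicity), and Lovász and Winkler [16, 17] characterised the optimal rules.

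Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [7, Theorem 3.1] found the optimal rule when $G$ has no edges. It waits until every vertex has been chosen, so $\tau_2=n\log n+O(n)$. They used this to bound the mixing time from below. For fixed $k$ the mixing time of that chain is $\frac12n\log n+O(n)$, so exactness costs a factor of two. We ask what it costs when $G$ has edges. The coupon collector's rule is then no longer exact, and both $\tau_2$ and $\tau(\varepsilon)$ have leading constants which depend on the graph.

We show that their ratio does not. For fixed $\Delta$, fixed $k\ge200\Delta$ and fixed $0<\varepsilon<1$, every graph of maximum degree at most $\Delta$ satisfies
$$\tau_2=2\tau(\varepsilon)+O(n\log\log n)=(2+o(1))\,\tau(\varepsilon)$$
(Theorem 3.3). The *separation time*, after which every transition probability is at least $1-\varepsilon$ times its limit, is $2\tau(\varepsilon)+O(n)$. If $G$ is also vertex-transitive, then $\tau_2=\tau_{\rm rel}\log n+O(n)$, where $\tau_{\rm rel}$ is the inverse spectral gap (Theorem 3.4). The graph with no edges has $\tau_{\rm rel}=n$, so this extends the coupon collector's formula.

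The main point is the lower bound on $\tau_2$. A standard inequality for reversible chains (see [2, 14]) gives $\tau_2\le2\tau(\varepsilon)/(1-4\varepsilon)$ for $\varepsilon<1/4$, but there is no matching converse. Indeed, if $G$ has no edges and $k/n\to\infty$, a single unvisited vertex is detectable and the ratio tends to one. So some restriction on the growth of $k$ is necessary. Hermon, Lacoin and Peres [10] show how differently separation and total variation can behave in general, and Connor [6] treats separation for products of independent chains.

For colourings, the order of the mixing time is now well understood. Jerrum [11] proved an $O(n\log n)$ bound for $k>2\Delta$, and [7] went slightly below $2\Delta$ on regular triangle-free graphs. For fixed parameters the bound is now known for $k\ge11\Delta/6$ (see [3]), and for $k\ge(1+\delta)\Delta$ when $\Delta$ is large [24]. Hayes and Sinclair [9] gave the matching lower bound. These results determine $\tau_2$ only up to a constant factor.

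Sharper results concern cutoff in total variation. Lubetzky and Sly proved cutoff for colourings of boxes in $\mathbb Z^d$ with $k\ge4d(d+1)$ [18], and for the high-temperature Ising model on all graphs [19]. Pedrotti and Salez [21] gave a curvature criterion, and Sly and Yang [22] located the cutoff for the high-temperature Potts model on tori. Our theorem includes cutoff with a window of $O(n)$ steps. However, a lower bound on $\tau_2$ needs information of another kind: that some exponentially small transition probability is still far below its limit, long after the chain has mixed. We know of no earlier determination of $\tau_2/\tau(\varepsilon)$ for colourings of general graphs.

Path coupling [5] shows that the chain contracts the first differences of a function. In Section 2 we contract differences of all orders at once, which lets us follow the logarithm of a distribution that is a small perturbation of uniform. In Section 3 we show that, from any initial colouring, the chain reaches such a distribution in $O(n)$ steps, and we deduce the theorems. The first-order estimate is classical in the theory of particle systems [15]. Bounding an expansion through a differential equation goes back to Brydges and Kennedy [4], and Maes and Netočný [20] used cluster expansions to study the distributions produced by weakly coupled dynamics.

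## 2 Path coupling for higher differences

We begin with some notation. Throughout, $\Delta\ge1$ and $k\ge200\Delta$ are fixed, $\kappa=\Delta/k$ and $\lambda=9/10$. The graph $G=(V,E)$ has maximum degree at most $\Delta$, and $n=|V|$ is large. Implied constants depend only on $\Delta$ and $k$, and on $\varepsilon$ where it appears. The same holds for the positive constant $c$, which may change from line to line.

Let $\Omega\subseteq[k]^V$ be the set of proper colourings and $\pi$ the uniform distribution on $\Omega$. Variances and covariances are taken under $\pi$. As in [7], we let the chain act on all of $[k]^V$. Write $x^{v,i}$ for $x$ with $v$ recoloured $i$, and $\chi_{v,i}(x)$ for the indicator that no neighbour of $v$ has colour $i$. The transition matrix is $P=n^{-1}\sum_vP_v$, where
$$P_vf=f+\frac1k\sum_i\chi_{v,i}\,d_{v,i}f,\qquad d_{v,i}f(x)=f(x^{v,i})-f(x).$$
The chain never leaves $\Omega$. On $\Omega$, each $P_v$ is symmetric and positive semidefinite: once the other colours are fixed, it is a mixture of the identity and an averaging operator.

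It is convenient to work in continuous time. Put
$$L=n(P-I),\qquad H_t=e^{tL},\qquad F_t(x,y)=H_t(x,y)/\pi(y)\quad(x,y\in\Omega).$$
Let $\gamma$ be the spectral gap of $-L$ on $\Omega$, so that $\tau_{\rm rel}=n/\gamma$. Let $\tau_{\rm sep}(\varepsilon)$ be the least $m$ with $P^m(x,y)\ge(1-\varepsilon)\pi(y)$ for all $x,y\in\Omega$.

Lovász and Winkler [16, 17] proved that the least expected length of a stopping rule from $x$ to $\pi$ is $\max_y(h(x,y)-h(\pi,y))$, where $h$ denotes expected hitting time. This difference equals $\sum_{m\ge0}(1-P^m(x,y)/\pi(y))$. Expanding $H_t$ in powers of $P$ gives the following form of their result.

**Theorem 2.1** *We have*
$$\tau_2=n\max_{x,y\in\Omega}\int_0^\infty\big(1-F_t(x,y)\big)\,dt .$$

We now introduce the higher differences. Given $x,y\in[k]^V$ and $T\subseteq V$, let $x_T$ agree with $y$ on $T$ and with $x$ elsewhere. For $f:[k]^V\to\mathbb C$ and $S\subseteq V$, define
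$$\nabla_Sf(x,y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T),\qquad \delta_S(f)=\max_{x,y}|\nabla_Sf(x,y)|.$$
Directly from the definitions,
$$\nabla_S(fg)(x,y)=\sum_{T\subseteq S}\nabla_Tf(x,y)\,\nabla_{S\setminus T}\,g(x_T,y),\qquad \delta_S(d_{z,i}f)\le\delta_{S\cup\{z\}}(f). \tag{1}$$
Let $0<\rho\le1/(2\Delta)$, so that $(1+\rho)^\Delta\le2$. The value of $\rho$ will be fixed in Section 3.3 as a function of $\Delta$ and $k$. Put
$$\|f\|_v=\sum_{S\ni v}\rho^{|S|}\delta_S(f),\qquad \|f\|'_v=\sum_{S\ni v}|S|\,\rho^{|S|}\delta_S(f),\qquad\|f\|=\max_v\|f\|_v .$$
Then $\|\cdot\|$ is a norm on functions modulo constants. When $|S|=1$, the first inequality below is the path coupling calculation in which both copies receive the same proposal.

**Lemma 2.1** *For all $f$, $S$ and $z$,*
$$\delta_S(P_zf)\le\kappa^{\mathbf 1[z\in S]}\,\delta_S(f)+\frac2k\sum_{\emptyset\ne T\subseteq S\cap N(z)}\delta_{(S\setminus T)\cup\{z\}}(f). \tag{2}$$
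*Consequently, for every vertex $v$,*
$$\sum_z\big(\|P_zf\|_v-\|f\|_v\big)\le-(1-5\kappa)\|f\|'_v+4\kappa\|f\|. \tag{3}$$

**Proof.** Apply the product rule in (1) to each $\chi_{z,i}\,d_{z,i}f$, and combine the terms with $T=\emptyset$ with $\nabla_Sf$. If $z\notin S$, the result is an average of values of $\nabla_Sf$. If $z\in S$, it is $\nabla_Sf$ times the proportion of colours blocked at $z$, which is at most $\kappa$. For $T\neq\emptyset$, the quantity $\nabla_T\chi_{z,i}(x,y)$ has modulus at most one. It vanishes unless $T\subseteq N(z)$, and is nonzero for at most two colours $i$. This proves (2).

Multiply (2) by $\rho^{|S|}$, and sum over $z$ and $S\ni v$. The first terms contribute $-(1-\kappa)\|f\|'_v$ to (3). In the others put $S'=(S\setminus T)\cup\{z\}$. Given $S'$, $z$ and $T$, there are two possibilities for $S$, of total weight $\rho^{|S'|}\rho^{|T|-1}(1+\rho)$. The sum of this over all $T\subseteq N(z)$ containing a given vertex is at most $2\rho^{|S'|}$. So the terms with $v\in S'$ contribute at most $4\kappa\|f\|'_v$. Those with $v\in T$ contribute at most $(4/k)\sum_{z\in N(v)}\|f\|_z\le4\kappa\|f\|$. □

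In (3), a difference of order $j$ is damped at a rate proportional to $j$. This extra damping absorbs the nonlinear terms which appear when we take logarithms.

**Theorem 2.2** *Let $\theta_0=\rho^2/400$, and let $f$ be complex-valued with $\|f\|<\theta_0$. Then $H_te^f$ never vanishes. Its continuous logarithm $U_tf$, with $U_0f=f$, satisfies*
$$\|U_tf\|\le e^{-\lambda t}\|f\|\qquad(t\ge0).$$

**Proof.** Let $\phi(w)=e^w-1-w$. The function $e^{u}$ evolves by $L$ precisely when
$$\frac{du}{dt}=Lu+Q(u),\qquad Q(u)=\frac1k\sum_{z,i}\chi_{z,i}\,\phi(d_{z,i}u).$$
Write $[g]=\sum_S\rho^{|S|}\delta_S(g)$, including $S=\emptyset$. By (1),
$$[gh]\le[g][h],\qquad \|gh\|_v\le\|g\|_v[h]+[g]\|h\|_v.$$
For each colour $i$ we also have
$$[\chi_{z,i}]\le2,\qquad\sum_z\|\chi_{z,i}\|_v\le1,\qquad[d_{z,i}u]\le\frac{2\|u\|}{\rho},\qquad\sum_z\|d_{z,i}u\|_v\le\frac{2\|u\|'_v}{\rho}.$$
If $[g]\le1$, the power series of $\phi$ gives $[\phi(g)]\le[g]^2$ and $\|\phi(g)\|_v\le2[g]\|g\|_v$. Hence, while $\|u\|\le\theta_0$,
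$$\|Q(u)\|_v\le4\rho^{-2}\|u\|^2+16\rho^{-2}\|u\|\,\|u\|'_v .$$

Since $u+sLu=(1-sn)u+s\sum_zP_zu$, the right derivative of $\|u\|_v$ is at most $\|Q(u)\|_v$ plus the left side of (3), with $u$ in place of $f$. At a vertex where $\|u\|_v=\|u\|$, it is therefore at most
$$-\big(1-9\kappa-20\rho^{-2}\|u\|\big)\|u\|'_v\le-\lambda\|u\|.$$
So $\|u\|$ decays as claimed. In particular $du/dt$ stays bounded, and the solution exists for all time. □

The map $U_t$ is holomorphic on the ball $\|f\|<\theta_0$, and its derivative at zero is $H_t$. Thus $\|H_tf\|\le e^{-\lambda t}\|f\|$ for all $f$, and so $\gamma\ge\lambda$. Because we allowed complex functions, Taylor estimates follow at once.

**Lemma 2.2** *If $f$ is real and $\|f\|<\theta_0$, then $\|U_tf-H_tf\|=O(\|f\|^2)$ uniformly in $t$, and*
$$\operatorname{Var}f=O(n\|f\|^2),\qquad\log\pi(e^f)=\pi(f)+\tfrac12\operatorname{Var}f+O(n\|f\|^3). \tag{4}$$

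**Proof.** On the disc $|\zeta|<\theta_0/\|f\|$, the function $U_t(\zeta f)-\zeta H_tf$ has norm at most $2\theta_0$ and a double zero at the origin. The Schwarz lemma gives the first claim.

For complex $g$ in the ball, put $\Lambda(g)=\int_0^\infty\pi(Q(U_tg))\,dt$. Since $|Q(u)|=O(n\|u\|^2)$, the function $\Lambda$ is holomorphic and is $O(n)$. The integrand is the derivative of $\pi(U_tg)$. As $t\to\infty$, we have $U_tg-\pi(U_tg)\to0$ and $e^{U_tg}\to\pi(e^g)$ on $\Omega$. Hence $\pi(e^g)=\exp(\pi(g)+\Lambda(g))$, and the Taylor series of $\Lambda(\zeta f)$ begins with $\frac12\zeta^2\operatorname{Var}f$. Cauchy's estimate and the Schwarz lemma, on the same disc, give (4). □

## 3 Applying the method to stopping rules for the Glauber dynamics

For real $f$, let $\pi_f$ be the distribution on $\Omega$ proportional to $e^f$. We call it a *tilt* of $\pi$. By reversibility, $\pi_fH_t=\pi_{U_tf}$.

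In Section 3.1 we show that the passage between two small tilts is governed by a single function $R(t)$. Sections 3.2 and 3.3 show that the chain started at any proper colouring becomes a small tilt in bounded time. Section 3.4 expresses both the mixing time and $\tau_2$ in terms of $R$, and Section 3.5 evaluates them for vertex-transitive graphs.

### 3.1 The largest autocovariance

Define
$$R(t)=\max\{\operatorname{Cov}(f,H_tf): f\text{ real},\ \|f\|\le1\}.$$

**Lemma 3.1** *For $0\le r\le t$,*
$$cne^{-t}\le R(t)=O(ne^{-\gamma t}),\qquad e^{\gamma r}R(t)\le R(t-r)=O(e^rR(t)).$$

**Proof.** The quantity $\operatorname{Cov}(f,H_tf)=\operatorname{Var}H_{t/2}f$ is a nonnegative combination of exponentials which decay at rate at least $\gamma$. So $R$ is continuous and log-convex, and $R(t)\le e^{-\gamma r}R(t-r)$. By (4), $R(0)=O(n)$.

Let $f_v(x)=\mathbf 1[x(v)=1]$. Its variance is $(k-1)/k^2$, and its Dirichlet form $-\pi(f_vLf_v)$ is no larger. Jensen's inequality gives $\operatorname{Cov}(f_v,H_tf_v)\ge e^{-t}\operatorname{Var}f_v$. Each function $\rho^{-1}\sum_v\pm f_v$ has norm one, and averaging over the signs gives $R(t)\ge cne^{-t}$. Finally, log-convexity gives $R(t-r)/R(t)\le R(0)/R(r)=O(e^r)$. □

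In particular $\gamma\le1$. Let $t_*$ be the time at which $R(t_*)=1$. By the lemma,
$$\log n-O(1)\le t_*\le\gamma^{-1}\log n+O(1). \tag{5}$$
For distributions $\mu,\nu$ on $\Omega$, write $F_t(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)F_t(x,y)$.

**Lemma 3.2** *Let $f,g$ be real, with norms at most $\theta\le\theta_0/3$. For all $t\ge0$, both $\operatorname{Cov}(U_{t/2}f,U_{t/2}g)$ and $\log F_t(\pi_f,\pi_g)$ equal*
$$\operatorname{Cov}(f,H_tg)+O(\theta^3R(t)).$$

**Proof.** Put $r=t/2$ and $r_j=\min(j,r)$. Then
$$U_rf-H_rf=\sum_{j=1}^{\lceil r\rceil}H_{r-r_j}e_j,\qquad e_j=U_{r_j}f-H_{r_j-r_{j-1}}U_{r_{j-1}}f .$$
Theorem 2.2 and Lemma 2.2 give $\|e_j\|=O(\theta^2e^{-2\lambda j})$. By Lemma 3.1, the $j$th summand has standard deviation at most
$$\|e_j\|\sqrt{R(t-2r_j)}=O\big(\theta^2e^{(1-2\lambda)j}\sqrt{R(t)}\big).$$
So $U_rf-H_rf$ has standard deviation $O(\theta^2\sqrt{R(t)})$, while that of $H_rf$ is at most $\theta\sqrt{R(t)}$. The same holds for $g$, and the first claim follows by Cauchy–Schwarz.

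With $u=U_rf$ and $u'=U_rg$, reversibility gives
$$F_t(\pi_f,\pi_g)=\frac{\pi(e^{u+u'})}{\pi(e^u)\,\pi(e^{u'})}.$$
By (4), the logarithm of this is $\operatorname{Cov}(u,u')+O(n\theta^3e^{-3\lambda t/2})$. Since $3\lambda/2>1$, the error is $O(\theta^3R(t))$. □

The error is proportional to $R(t)$ itself. This is why we never need to know the rate at which $R$ decays.

### 3.2 An expansion for two copies of the chain

Run the dynamics on two disjoint copies of $G$, and call the semigroup $H^{(2)}_t$. The vertices $(v,1)$ and $(v,2)$ of this graph are the *sites over* $v$. Let
$$\Phi(x,y)=\prod_vk\,\mathbf 1[x(v)=y(v)].$$
For $x,y\in\Omega$, the symmetry of $H_t$ gives
$$H_t^{(2)}\Phi(x,y)=k^nH_{2t}(x,y). \tag{6}$$
The advantage of $\Phi$ over the indicator of a single colouring is that it is invariant under permutations of the colours.

Let $\alpha$ assign colours to some of the sites, and let $I_\alpha$ be the indicator of this assignment. We write $p\in\alpha$ if the site $p$ is assigned a colour, and $|\alpha|$ for the number of such sites. A *polynomial over* $B\subseteq V$ is a formal real combination $w=\sum_\alpha w_\alpha I_\alpha$ involving only sites over $B$. Its *mass* is
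$$|w|=\sum_\alpha|w_\alpha|\,q^{|\alpha|},\qquad q=\frac6{5k},$$
and $|w|_p$ is the same sum restricted to $\alpha\ni p$.

**Lemma 3.3** *There are polynomials $w_t(B)$ over the nonempty sets $B\subseteq V$, vanishing unless $G[B]$ is connected, such that*
$$H^{(2)}_t\Phi=\sum_{\mathcal P}\prod_{B\in\mathcal P}w_t(B), \tag{7}$$
*where $\mathcal P$ ranges over the partitions of $V$. The constant term of $w_t(\{v\})$ is $(1-e^{-t})^2$. For every vertex $v$ and site $p$,*
$$\sum_{B\ni v,\ |B|\ge2}e^{0.55|B|}|w_t(B)|\le0.45,\qquad\sum_Be^{0.55|B|}|w_t(B)|_p\le2.8\,e^{-\lambda t}. \tag{8}$$

**Proof.** *The construction.* For a site $p$ and a colour $i$, we define two linear operators on polynomials over $B$. First,
$$\partial_{p,i}I_\alpha=k^{-1}\big(\mathbf 1[\alpha(p)=i]\,I_{\alpha-p}-I_\alpha\big)\quad\text{if }p\in\alpha,$$
and $\partial_{p,i}I_\alpha=0$ otherwise. Second, $J_{p,i}I_\alpha=I_\alpha$ if $\alpha$ gives the colour $i$ to a neighbour of $p$. Otherwise
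$$J_{p,i}I_\alpha=\sum_T(-1)^{|T|-1}I_{\alpha+T}.$$
Here $T$ ranges over the nonempty sets of unassigned neighbours of $p$ over $B$, and $\alpha+T$ gives them the colour $i$. By inclusion–exclusion, $J_{p,i}$ multiplies by the indicator that some neighbour of $p$ over $B$ has colour $i$.

Suppose that $B_0,B_1,\dots$ partition $V$, that $w_j$ is a polynomial over $B_j$, and that $p$ is over $B_0$. Then, as functions,
$$(P_p-I)\prod_jw_j=\sum_i\big((1-J_{p,i})\partial_{p,i}w_0\big)\prod_{j\ge1}(1-J_{p,i})w_j. \tag{9}$$
At time zero let $w(\{v\})=k\sum_iI_{\{(v,1)\mapsto i,\,(v,2)\mapsto i\}}$, and let all other $w(B)$ be zero. Solve
$$\frac{d}{dt}w(B)=\sum_{B_0,\{B_1,\dots,B_m\}}\ \sum_{p,i}\big((1-J_{p,i})\partial_{p,i}w(B_0)\big)\prod_{j=1}^m\big(-J_{p,i}w(B_j)\big). \tag{10}$$
The first sum is over partitions of $B$ into an *active* block $B_0$ and $m\ge0$ *passive* blocks.

Equation (10) is linear in $w(B)$ once the smaller sets are dealt with, so there is a unique solution for all time. Expanding the last product in (9) shows that the right side of (7) evolves by the generator, which proves (7). Each passive block must be adjacent to the active one, so only connected sets occur. By uniqueness, each $w_t(B)$ is invariant under permutations of the colours. For a singleton, (10) replaces each one-site indicator $Y$ by $e^{-t}Y+(1-e^{-t})/k$. This gives the stated constant term, and $|w_t(\{v\})|\le(kq)^2=1.44$.

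*The bounds.* Let $a(t)=0.55+0.1e^{-\lambda t}$. The *weight* of a term over $B$ is its mass times $e^{a(t)|B|}$. Let $M_v$ and $\ell_p$ be the two sums in (8) with $a(t)$ in place of $0.55$, and let $\ell=\max_p\ell_p$. Initially $M_v=0$ and $\ell=1.44e^{0.65}<2.8$. By continuity, it suffices to assume that $M_v\le0.45$ and $\ell\le2.8e^{-\lambda t}$ up to some time, and to derive strict inequalities. Under this assumption, the blocks containing a given vertex have total weight at most $3.25$.

Put $g=(1+q)^\Delta$, so that $\Delta qg\le0.00604$. If $p$ has $d$ neighbours over $B$, and $w=w_t(B)$, then
$$|J_{p,i}w|\le dqg|w|,\qquad|J_{p,i}w|_s\le dqg|w|_s+\mathbf 1[s\in N(p)]\,qg|w| \tag{11}$$
for every site $s$ over $B$. To see this, charge each term of $J_{p,i}w$ to a neighbour $s'$ of $p$ which it colours $i$. By colour symmetry, the terms in which $s'$ already had that colour have mass at most $|w|_{s'}/k$. Those with $s'\in T$ have mass at most $qg(|w|-|w|_{s'})$. This gives the first bound. For the second, apply the first to the part of $w$ which involves $s$. The rest of $w$ contributes only when $s\in T$.

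For fixed $p$ and $i$, it follows that the possible passive factors have total weight at most $3.25\Delta qg\le0.02$. So the sum over all sets of passive blocks contributes a factor at most $e^{0.02}$. The operator $1-J_{p,i}$ multiplies mass by at most $g$, and $ge^{0.02}\le1.03$.

Now fix a term $I_\alpha$ of an active block and a site $p\in\alpha$, and sum over $i$ and the passive blocks. We measure rates relative to the weight of this term.

* The part $-I_\alpha/k$ of $\partial_{p,i}$ produces $-\sigma I_\alpha$, where $\sigma\ge1-\kappa$ is the proportion of colours not used by $\alpha$ on $N(p)$. Its other products have weight at most $0.03\sigma$. The net rate is at most $-0.96$.
* The part which deletes $p$ produces weight at rate at most $1.03/(kq)\le0.86$.

So each $p\in\alpha$ makes a negative net contribution. Ignoring signs, the two parts together have rate at most $1.9$.

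Next fix a block $B$ in the passive role. The values of $d$ in (11) sum over $p$ to at most $2\Delta|B|$. Relative to the weight of $B$, the terms of (10) in which it is passive therefore have rate at most
$$1.9\,\ell\cdot2\Delta qg|B|\le0.023\,\ell\,|B|\le-a'(t)|B|. \tag{12}$$
This is cancelled by the decrease of $e^{a(t)|B|}$.

Consider $\ell_s$. A site $s$ in a term of (10) comes from the active term, comes from a passive term, or is newly assigned. The first case contributes at most $-0.96\ell_s$, since deleting $s$ contributes nothing. The second is cancelled as in (12). The third requires $p\in N(s)$, and contributes at most $1.9\Delta qg(1+3.25)\ell\le0.05\ell$. Hence $\ell(t)\le\ell(0)e^{-\lambda t}<2.8e^{-\lambda t}$.

Similarly, $M_v$ can grow only when the singleton $\{v\}$ joins other blocks. It does so actively at rate at most $2\cdot\frac{11}6(e^{0.02}-1)\ell$, and passively at rate at most $2.8\cdot0.023\,\ell$. The total is at most $0.14\ell$. So $M_v\le0.14\cdot2.8/\lambda<0.45$, as required. □

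### 3.3 The distribution after a bounded time

We use the following form of the theorem of Kotecký and Preiss [12]; see [8, Theorem 5.4]. Consider a finite set of *polymers* with a symmetric and reflexive relation of incompatibility, written $\nsim$. Given weights $W$, let $Z$ be the sum of $\prod W(\xi)$ over all sets of pairwise compatible polymers.

**Theorem 3.1** *Suppose that $\widehat W\ge0$ and $h>0$ satisfy $\sum_{\xi'\nsim\xi}\widehat W(\xi')e^{h(\xi')}\le h(\xi)$ for every $\xi$. Then, for $|W|\le\widehat W$, we have $Z\ne0$ and the Taylor series of $\log Z$ in the weights converges absolutely. At $W=\widehat W$, the absolute values of the terms involving $\xi$ sum to at most $\widehat W(\xi)e^{h(\xi)}$.*

**Theorem 3.2** *There is $\rho=\rho(\Delta,k)\in(0,1/(2\Delta)]$ with the following property. For each $\theta>0$ there is $t_0=t_0(\Delta,k,\theta)$ such that, for every $x\in\Omega$, we have $H_{t_0}(x,\cdot)=\pi_f$ for some real $f$ with $\|f\|\le\theta$.*

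**Proof.** *Separating the constant terms.* For a large time $t_1$, write
$$(1-e^{-t_1})^{-2|B|}w_{t_1}(B)=w^0(B)+w^1(B),$$
where $w^0(B)$ is the constant term. Then $w^0(\{v\})=1$. Once $(1-e^{-t_1})^{-2}\le e^{0.02}$, (8) gives
$$\sum_{B\ni v,\ |B|\ge2}e^{|B|/2}|w^0(B)|\le0.45. \tag{13}$$
Moreover,
$$\eta:=\max_v\sum_{B\ni v}e^{0.51|B|}|w^1(B)|$$
tends to zero as $t_1\to\infty$, uniformly in $G$. Indeed, for any $m\ge1$, the sets with $|B|>m$ contribute at most $e^{-0.02m}$. The others lie within distance $m$ of $v$, so they contribute at most $2(\Delta+1)^m\cdot2.8e^{-\lambda t_1}$.

Our polymers are pairs $(B,A)$ of two kinds. A *constant* polymer has $A=\emptyset$, $|B|\ge2$ and weight $w^0(B)$. A *variable* polymer has $\emptyset\ne B\subseteq A\subseteq V$, and its weight $W_r(B,A)$ is a function of the colours over $A$. Two polymers are compatible if their sets $B$ are disjoint and their sets $A$ are disjoint. Put $W_0(B,B)=w^1(B)$, and $W_0=0$ otherwise. By (7), the resulting sum $Z_0$ is a constant multiple of $H^{(2)}_{t_1}\Phi$.

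*From mass to maximum.* Small mass controls a polynomial only at typical colourings. To reach all colourings, we run the chain for a further time $t_2=7\log(1/q)$, which does not depend on $t_1$. Let
$$\frac{d}{dr}W(B,A)=-2|A|\,W(B,A)+\sum\big(P_pW(B_0,A_0)\big)\prod_{j=1}^mW(B_j,A_j). \tag{14}$$
The sum is over a variable polymer $(B_0,A_0)$, a site $p$ over a vertex $v\in A_0$, and a set of $m\ge0$ further variable polymers whose sets $A_j$ meet $N(v)$. All these polymers must be compatible, with $B=\bigcup_{j\ge0} B_j$ and $A=N(v)\cup\bigcup_{j\ge0} A_j$. The system is solved by induction on $|B|$.

In a product of compatible weights, $P_p$ acts only on the polymer whose set $A$ contains $v$. Equation (14) merges that polymer with $N(v)$ and with all variable polymers meeting $N(v)$. Hence $Z_r=H^{(2)}_rZ_0$.

We have $P_pI_\alpha=I_\alpha$ if $p\notin\alpha$, and $P_pI_\alpha\le k^{-1}I_{\alpha-p}+\kappa I_\alpha$ otherwise. Replace $P_p$ in (14) by these upper bounds, and replace the initial coefficients by their absolute values. By positivity, the solution consists of polynomials $\overline W_r$ with nonnegative coefficients, and $|W_r|\le\overline W_r$ pointwise.

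Measure their mass with $qe^{r/7}$ in place of $q$. An update at $p\in\alpha$ then multiplies mass by at most $5/6+\kappa\le6/7$. Put
$$b=b(r)=\frac{e^{-12\Delta r}}{100\Delta},\qquad M(r)=\max_u\sum_{(B,A):\,A\ni u}e^{|B|/2+b|A|}\,|\overline W_r(B,A)|,$$
so that $M(0)\le\eta$. While $M\le b$, the set $N(v)$ and the further polymers in (14) contribute a factor at most $e^{2\Delta b}\le1+4\Delta b\le2$. The vertex $u$ can enter a merged polymer in three ways.

* If $u\in A_0$, a term $I_\alpha$ has net relative growth rate at most
$$-2|A_0|+(2|A_0|-|\alpha|/7)(1+4\Delta b)+|\alpha|/7\le8\Delta b|A_0|.$$
The last summand on the left comes from the factor $e^{r/7}$.
* If $u\in A_j$ with $j\ge1$, there are at most $2\Delta|A_j|$ choices of $p$. The relative rate is at most $4\Delta b|A_j|$.
* If $u\in N(v)$, there are at most $2\Delta$ choices of $p$. The contribution is at most $4\Delta M$.

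The first two contributions are cancelled by $b'=-12\Delta b$. So $M(r)\le\eta e^{4\Delta r}$ on $[0,t_2]$, provided that $\eta'=\eta e^{4\Delta t_2}$ is less than $b(t_2)$. At time $t_2$ every $I_\alpha$ has mass one, so mass bounds the maximum modulus. Writing $b=b(t_2)$ from now on, we obtain
$$\sum_{(B,A):\,A\ni u}e^{|B|/2+b|A|}\max|W_{t_2}(B,A)|\le\eta'. \tag{15}$$

*Taking the logarithm.* Set $\rho=b/4$, and choose $t_1$ so large that $\eta'\le\min(\theta,b/2)$. Apply Theorem 3.1 with
$$\widehat W=e^{b|A|/2}\max|W|,\qquad h(B,A)=|B|/2+b|A|/2.$$
Its hypothesis holds, since (13) and (15) bound the relevant sum by $0.45|B|+\eta'(|B|+|A|)$.

Therefore $\log Z_{t_2}$ is a constant plus a series of real functions $f_j$. Each $f_j$ depends only on the colours over a set $D_j$, the union of the sets $A$ of its polymers. By (15),
$$\sum_{j:\,D_j\ni u}e^{b|D_j|/2}\max|f_j|\le\eta'.$$
Fix the first copy to be $x$, and let $f(y)=\log Z_{t_2}(x,y)$. For nonempty $S$, we have $\delta_S(f_j)\le2^{|S|}\max|f_j|$, and $\delta_S(f_j)=0$ unless $S\subseteq D_j$. Since $1+2\rho\le e^{b/2}$, it follows that $\|f\|\le\eta'\le\theta$. By (6), $H_{t_0}(x,\cdot)=\pi_f$ with $t_0=2(t_1+t_2)$. □

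### 3.4 The length of an optimal stopping rule

We now fix $\rho$ as in Theorem 3.2, and take $t_0$ corresponding to $\theta=\theta_0/3$. For $t\ge2t_0$ and $x,y\in\Omega$, we have $F_t(x,y)=F_{t-2t_0}(\pi_f,\pi_g)$ for two functions of norm at most $\theta_0/3$. Lemmas 3.1 and 3.2 give $|\log F_t(x,y)|=O(R(t))$. In particular,
$$|F_t(x,y)-1|=O(e^{-\lambda(t-t_*)})\qquad(t\ge t_*,\ x,y\in\Omega). \tag{16}$$

**Theorem 3.3** *Fix $\Delta\ge1$, $k\ge200\Delta$ and $0<\varepsilon<1$. For the Glauber dynamics on the $k$-colourings of any $n$-vertex graph of maximum degree at most $\Delta$,*
$$\tau(\varepsilon)=\tfrac12nt_*+O(n),\qquad\tau_{\rm sep}(\varepsilon)=nt_*+O(n),$$
*and*
$$2\tau(\varepsilon)-O(n\log\log n)\le\tau_2\le2\tau(\varepsilon)+O(n).$$
*In particular, $\tau_2/\tau(\varepsilon)\to2$ as $n\to\infty$, uniformly over these graphs.*

**Proof.** *Upper bounds.* Theorem 2.1 and (16) give $\tau_2\le nt_*+O(n)$. Since $P$ is positive semidefinite on $\Omega$, its spectral decomposition gives
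$$\Big|\frac{P^m(x,y)}{\pi(y)}-1\Big|\le\max_zF_{m/n}(z,z)-1,\qquad4\,\mathrm{d_{TV}}(P^m(x,\cdot),\pi)^2\le F_{2m/n}(x,x)-1.$$
By (16), $\tau_{\rm sep}(\varepsilon)\le nt_*+O(n)$ and $\tau(\varepsilon)\le\frac12nt_*+O(n)$.

*Lower bounds on the mixing and separation times.* Given $t$, let $f$ attain $R(t)$, and let $\theta$ be a sufficiently small constant. Lemma 3.2 gives
$$F_t(\pi_{\theta f},\pi_{-\theta f})\le e^{-cR(t)}. \tag{17}$$
Put $u=U_{t/2}(\theta f)$, so that $\pi_u=\pi_{\theta f}H_{t/2}$. By (4) and Lemma 3.2,
$$1-\mathrm{d_{TV}}(\pi_u,\pi)\le\frac{\pi(e^{u/2})}{\sqrt{\pi(e^u)}}=\exp\Big(-\tfrac18\operatorname{Var}u+O(\theta^3R(t))\Big)\le e^{-cR(t)}. \tag{18}$$

A Poisson variable with integer mean $m$ is at least $m$ with probability at least $1/2$. So the left side of (17) is at least $(1-\varepsilon)/2$ when $t=\tau_{\rm sep}(\varepsilon)/n$. The same holds for (18) when $t=2\tau(\varepsilon)/n$. In each case $R(t)=O(1)$, and Lemma 3.1 gives $t\ge t_*-O(1)$.

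*The lower bound on $\tau_2$.* Here we need one function which works at all times up to $t_*$. Let $m=\lceil t_*\rceil$, and let $f_j$ attain $R(j)$ for $1\le j\le m$. Put $f=m^{-1}\sum_j\zeta_jf_j$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. Then $\|f\|\le1$. Conditioning on all the variables except $\zeta_j$ shows that
$$\operatorname{Prob}\Big[\,|\operatorname{Cov}(f,H_jf_j)|<\frac{R(j)}{2m^2}\Big]\le\frac1{2m}.$$
Fix an $f$ for which none of these $m$ events occurs. By Cauchy–Schwarz, $\operatorname{Cov}(f,H_jf)\ge R(j)/(4m^4)$ for each $j$. Monotonicity and Lemma 3.1 extend this to
$$\operatorname{Cov}(f,H_tf)\ge\beta R(t)\qquad(0\le t\le t_*), \tag{19}$$
where $\beta=cm^{-4}$.

Take $\theta$ to be a small constant multiple of $\beta$. By Lemmas 3.1 and 3.2, for $t\le t_*$,
$$F_t(\pi_{\theta f},\pi_{-\theta f})\le\exp(-c\beta^3R(t))\le\exp\big(-c\beta^3e^{\lambda(t_*-t)}\big).$$
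The integral of the right side over $[0,t_*]$ is $O(1+\log\beta^{-1})$. The maximum in Theorem 2.1 is at least the average under $\pi_{\theta f}\times\pi_{-\theta f}$. Using (16) for $t>t_*$, we conclude that
$$\tau_2\ge nt_*-O\big(n(1+\log\beta^{-1})\big). \tag{20}$$
By (5), $\log\beta^{-1}=O(\log\log n)$ and $t_*\ge\log n-O(1)$. The theorem follows. □

### 3.5 Vertex-transitive graphs

By (5), the optimal rule never takes more than $\tau_{\rm rel}\log n+O(n)$ expected steps. We show that this bound is attained when the graph is vertex-transitive. As in Wilson's method [23], the proof looks for an eigenfunction whose maximum is much larger than its standard deviation.

**Theorem 3.4** *Under the hypotheses of Theorem 3.3, suppose also that $G$ is vertex-transitive. Then*
$$\tau_2=\tau_{\rm rel}\log n+O(n),\qquad\tau(\varepsilon)=\tfrac12\tau_{\rm rel}\log n+O(n).$$

**Proof.** The dynamics never creates a monochromatic edge, and destroys a given one at rate at least $2(1-\kappa)\ge3/2$. So the block of $L$ indexed by the improper colourings has all its eigenvalues in the half-plane $\operatorname{Re}\zeta\le-3/2$. As $\gamma\le1$, every real solution of $L\varphi=-\gamma\varphi$ on $\Omega$ extends uniquely to a solution on $[k]^V$.

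Write $\delta_v$ and $\delta_{vw}$ for the first and second differences $\delta_S(\varphi)$, and put $\Sigma=\sum_v\delta_v$. We first show that
$$\max_\Omega|\varphi|\ge c\Sigma. \tag{21}$$
Apply (2) to the equation $(n-\gamma)\varphi=\sum_zP_z\varphi$. For $v,w$ at distance at least three, it gives
$$(1-2\kappa)\delta_{vw}\le\frac2k\Big(\sum_{z\in N(v)}\delta_{zw}+\sum_{z\in N(w)}\delta_{vz}\Big).$$
Let $\sigma_r$ be the sum of $\delta_{vw}$ over ordered pairs at distance at least $r$. Then $\sigma_r\le\sigma_{r-1}/2$ for $r\ge3$, and $\sigma_2\le\sigma_3+2\Delta^2\Sigma$. Hence $\sigma_r\le\Sigma/2$ for some $r=O(1)$.

Partition $V$ into $O(1)$ classes, in each of which distinct vertices are at distance at least $2r$. For each $v$, choose a colouring at which some recolouring of $v$ increases $\varphi$ by $\delta_v$. Given a class, take a colouring which agrees with these choices on the disjoint balls of radius $r-1$ about its members. Now recolour the members in turn. The step at $v$ increases $\varphi$ by at least
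$$\delta_v-\sum_{w:\,\operatorname{dist}(v,w)\ge r}\delta_{vw}.$$
These bounds total at least $\Sigma/2$ over all the classes. Thus $\max_{[k]^V}|\varphi|\ge c\Sigma$.

Any colouring can be made proper by recolouring only endpoints of monochromatic edges. Therefore, for every $x$ and $t$,
$$|\varphi(x)|=e^{\gamma t}|H_t\varphi(x)|\le e^t\max_\Omega|\varphi|+\Delta e^{-t/2}\Sigma .$$
Taking $t$ to be a large constant proves (21).

Now let $\varphi$ be a standard Gaussian vector in the eigenspace, with respect to the inner product of $L^2(\pi)$. By transitivity, the distribution of $\delta_v$ does not depend on $v$. Since $\delta_v$ is a seminorm of a Gaussian vector, $(\mathbf E\delta_v)^2\ge c\,\mathbf E\delta_v^2$ with an absolute constant [13, Corollary 3.2]. Also $\gamma\operatorname{Var}\varphi=-\pi(\varphi L\varphi)\le\frac12\sum_v\delta_v^2$. Hence
$$\mathbf E\Sigma^2\ge(\mathbf E\Sigma)^2\ge cn\,\mathbf E\operatorname{Var}\varphi.$$
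By (21), some nonzero $\varphi$ and some $x\in\Omega$ satisfy $\varphi(x)^2\ge cn\operatorname{Var}\varphi$. The spectral decomposition then gives $F_{t_*}(x,x)\ge cne^{-\gamma t_*}$. With (16) and (5), this shows that $t_*=\gamma^{-1}\log n+O(1)$.

Finally, let $f$ attain $R(t_*)$. For $t\le t_*$,
$$\operatorname{Cov}(f,H_tf)\ge e^{\gamma(t_*-t)}\ge cne^{-\gamma t}\ge cR(t).$$
So (19) holds with a constant $\beta$. The result follows from (20) and Theorem 3.3. □

Theorem 3.3 and (5) also show that $\tau_2\ge n\log n-O(n\log\log n)$ for every graph in our range. The graph with no edges, studied in [7], is therefore asymptotically the quickest to stop. Our results count steps of the chain, and we do not claim that an optimal rule can be computed efficiently. The constant 200 comes from Lemma 3.3 and has not been optimised. We do not know whether the factor two persists down to $k=2\Delta$, or whether the error in Theorem 3.3 is always $O(n)$.
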